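# Paying for noise in a one-armed bandit process with a covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** In the regression bandit of Liang, Wang and Yi, a response observed at covariate zero is pure noise. We ask whether an optimal strategy keeps paying for observations that are almost of this kind. Under geometric discounting, this happens with positive probability if and only if the known arm pays zero and zero is the smallest or largest point of the covariate support. It never happens when the variance is known. Where it happens, an inferior unknown arm is almost surely selected infinitely often, and its variance is learned but its slope is not. Under a mild condition on the covariate, the number of its selections up to time $n$ is asymptotic to a random multiple of $\log n$. We identify the constant, which involves a Rényi divergence of infinite order in place of the usual Kullback–Leibler number. When the known arm pays a small $B>0$, a similar law holds with $\log(1/B)$ in place of $\log n$.

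**Keywords** Bandit process · Bayesian regression · Incomplete learning · Optimal strategy · Unknown variance

## 1 Introduction

In a bandit process, a decision-maker chooses repeatedly among arms whose distributions are not all known. Every selection yields an observation as well as a reward, so an arm that looks inferior may be selected for what it teaches. See Berry and Fristedt (1985) for the classical theory.

How long such selections continue depends on the criterion. Without discounting, asymptotically efficient strategies select an inferior arm about $(\log n)/I$ times in $n$ periods, where $I$ is a Kullback–Leibler number (Lai and Robbins 1985). With geometric discounting and distinct means, an optimal strategy selects only one arm infinitely often, and this arm may be the wrong one (Rothschild 1974; Brezzi and Lai 2000).

Woodroofe (1979) added a covariate that is observed before each selection. He and Sarkar (1991) proved that the myopic strategy is asymptotically optimal as the discount factor tends to one, and Goldenshluger and Zeevi (2009) studied the minimax problem. In Woodroofe's model the covariate shifts the response, and all observations are equally informative.

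Liang, Wang and Yi (2013) compared a known reward $B$ with a regression arm $Y=\beta X+\epsilon$. Both $\beta$ and the residual variance $\sigma^2$ are unknown, with a normal-gamma prior. They studied the index values, that is, the values of $B$ at which the arms are equally attractive. Their model has a feature that Woodroofe's lacks. An observation at a covariate near zero carries almost no information on $\beta$ given $\sigma$, but it carries a full degree of freedom for $\sigma$. Expected rewards do not involve $\sigma$. Are such observations worth buying, and does an optimal strategy ever stop buying them?

The closest general result is due to Rosenberg, Solan and Vieille (2010). They proved that an optimal strategy sacrifices only a finite total of immediate expected reward. They recovered the theorem of Brezzi and Lai from this bound and the fact that an arm selected infinitely often is learned. That fact fails in the present model. They also constructed a decision problem, with specially designed signals, in which non-myopic actions are taken forever.

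Bounded information about a slope is a known cause of incomplete learning when the decision-maker controls the regressor. See Lai and Robbins (1982), Kiefer and Nyarko (1989) and the recent work of Kaji, Kandori and Yamamoto (2026a, b). In those problems a response arrives in every period, so the question of how often to buy one does not arise.

In this paper we answer both questions for every fixed discount factor. First, we find the exponential rate at which the price of a pure noise observation decays. Second, we prove an almost sure logarithmic law, with its constant, for the number of selections of an inferior arm. To our knowledge, no such law was previously known for an exactly optimal strategy in a discounted regression bandit. Third, we determine exactly when an arm can be selected infinitely often without being learned, and we show what remains of the effect when $B$ is small and positive.

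Section 2 sets up the model, Section 3 states the results and Section 4 discusses them. The Appendix contains the proofs, which do not rely on the theorems of Liang, Wang and Yi.

## 2 Notations and model formulation

The covariates $X_1,X_2,\ldots$ are independent copies of a random variable $X$ that has a density. Let $F$ be its distribution function and $\mathcal X$ its support, and assume $\lambda=E|X|<\infty$.

After seeing $X_n$, we select either the known arm ($\pi_n=0$), which pays $B$, or the unknown arm ($\pi_n=1$). If the $k$th selection of the unknown arm is made at covariate $x_k$, it pays $y_k=\beta x_k+\epsilon_k$. Given $(\beta,\sigma)$, the errors are independent $N(0,\sigma^2)$. The covariates are independent of the parameters and errors. Strategies may be randomized and may depend on the whole history. Write $K_n=\pi_1+\cdots+\pi_n$ and $K=\lim K_n$.

A state $d=(m,t,\mu,\nu)$ denotes the distribution under which $\sigma^{-2}$ is gamma with shape $\mu$ and rate $\nu$, and $\beta$ given $\sigma$ is $N(m,\sigma^2/t)$. Put
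$$\hat\sigma=\sqrt{\nu/\mu},\qquad s=E(\sigma\mid d).$$
The prior is $d_0=(m_0,t_0,\mu_0,\nu_0)$. We assume $\mu_0>1/2$, which is equivalent to $E|\beta|<\infty$. Probabilities include the prior.

An observation $(x,y)$ changes $d$ into
$$d'=\left(m+he,\ t+x^2,\ \mu+\tfrac12,\ \nu+\tfrac12e^2\right),\tag{1}$$
where
$$h=\frac{x}{\sqrt{t(t+x^2)}},\qquad e=(y-mx)\sqrt{\frac{t}{t+x^2}}.$$
Given $\sigma$, the past and $x$, the residual $e$ is $N(0,\sigma^2)$. For a function $\varphi$ of the state, write $P_x\varphi(d)=E\{\varphi(d')\mid d\}$.

Let $d_k=(m_k,t_k,\mu_k,\nu_k)$ be the state after $k$ selections of the unknown arm. On $\{K=\infty\}$, almost surely, $t_k\uparrow t_\infty=t_0+\sum x_k^2$ and $m_k$ tends to a finite limit $m_\infty$ by martingale convergence. Also $\hat\sigma_k\to\sigma$ and $s_k\to\sigma$ by the law of large numbers for the residuals. On this event, the distribution of $\beta$ given the entire history is therefore $N(m_\infty,\sigma^2/t_\infty)$, a point mass if $t_\infty=\infty$. Thus
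$$\mathcal N=\{K=\infty,\ t_\infty<\infty\}$$
is the event that the variance is learned and the slope is not.

Fix a discount factor $0<\rho<1$. Before the covariate is seen, the optimal value in excess of $B/(1-\rho)$ is
$$V_B(d)=\sup_\pi E\Big[\sum_{n\ge1}\rho^{n-1}\pi_n(\beta X_n-B)\Bigm| d\Big]\ge0 .$$
The advantage of the unknown arm at covariate $x$ is
$$\Delta_B(x,d)=mx-B+\rho\{P_xV_B(d)-V_B(d)\}.\tag{2}$$
An observation can be ignored, so $P_xV_B\ge V_B$ and $\Delta_B\ge mx-B$. The optimality equation reads
$$(1-\rho)V_B(d)=E\Delta_B^+(X,d).\tag{3}$$

By telescoping, a strategy falls short of $V_B(d_0)$ by $E\sum\rho^{n-1}(\Delta_B^+-\pi_n\Delta_B)$, with $\Delta_B$ evaluated at $(X_n,d_{K_{n-1}})$. It is therefore optimal if and only if, almost surely, it selects the unknown arm whenever $\Delta_B>0$ and the known arm whenever $\Delta_B<0$.

When $\sigma$ is known, the same facts hold for the excess value $U_B(m,t,\sigma)$, with $P_x$ replaced by
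$$Q_x\varphi(m,t,\sigma)=E\varphi(m+\sigma hZ,\,t+x^2,\,\sigma),\qquad Z\sim N(0,1).$$

## 3 Main results

The main case is $B=0$ together with the condition
$$\min\mathcal X=0.\tag{C}$$
It arises when $X$ is an exposure that can be arbitrarily small and rewards are measured relative to no treatment.

Under (C), the problem with known variance has a simple abandonment boundary. Take $\sigma=1$ and $\beta\sim N(0,1/t)$, and define the ratio of Gittins type
$$g(t)=\sup_\pi\frac{E\sum\rho^{n-1}\pi_n\beta X_n}{E\sum\rho^{n-1}\pi_nX_n},\tag{4}$$
where the supremum is over strategies with a positive denominator. Lemma 4 shows that $g$ is positive, finite and continuous, and that $U_0(m,t,\sigma)>0$ if and only if $m+\sigma g(t)>0$.

For $m<0$, the number $\sigma_*=|m|/g(t)$ is thus a critical noise level. Above it, the unfavorable evidence is weak enough to justify trying the arm again. Define
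$$\theta(m,t,\sigma)=\log\frac{\sigma_*}{\sigma}=\log\frac{|m|}{\sigma g(t)}.$$

Our first theorem describes the optimal selection when the variance has been estimated accurately and appears to be subcritical.

**Theorem 1** *Assume (C). Let $\bar t,\bar\sigma>0$ and $\bar m+\bar\sigma g(\bar t)<0$. Put $\theta=\theta(\bar m,\bar t,\bar\sigma)$ and let $0<\eta<\theta$. There are a neighborhood $O$ of $(\bar m,\bar t,\bar\sigma)$ and a number $\bar\mu$ such that, whenever $(m,t,\hat\sigma)\in O$, $\mu\ge\bar\mu$, $B\ge0$ and $x\in\mathcal X$,*
$$\Delta_B(x,d)>0\quad\text{if }x+B\le e^{-2\mu(\theta+\eta)},$$
$$\Delta_B(x,d)<0\quad\text{if }x+B\ge e^{-2\mu(\theta-\eta)}.$$

The exponent $\theta$ is the logarithm of the largest ratio of the $N(0,\sigma^2)$ density to the $N(0,\sigma_*^2)$ density, which is their Rényi divergence of infinite order. It is strictly larger than their Kullback–Leibler divergence, $\theta-(1-e^{-2\theta})/2$. The intuitive reason is that cheap observations arrive too rarely for a discounting decision-maker to wait for several. Their value comes from the chance that a single outlier carries $\hat\sigma$ past $\sigma_*$.

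Each purchase of noise makes the next one less valuable, but never worthless. This leads to the central result.

**Theorem 2** *Assume (C) and $B=0$. Under any optimal strategy, almost surely $K=\infty$ and exactly one of the following holds.*

*(i) $t_\infty=\infty$, $\beta>0$, and the unknown arm is selected at all sufficiently large times.*

*(ii) $t_\infty<\infty$ and $m_\infty+\sigma g(t_\infty)<0$. Then $\Theta=\theta(m_\infty,t_\infty,\sigma)$ lies in $(0,\infty)$, and $x_k\le e^{-k\Theta+o(k)}$.*

*Case (ii) occurs almost surely on $\{\beta<0\}$ and with positive probability on $\{\beta>0\}$. If $\log F(x)/\log x\to a\in(0,\infty)$ as $x\downarrow0$, then almost surely in case (ii),*
$$\lim_{n\to\infty}\frac{K_n}{\log n}=\frac1{a\Theta}.$$

For uniform, exponential and half-normal covariates, $a=1$. The next theorem shows that this behavior needs an unknown variance and, up to reflection of $X$, occurs in no other case.

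**Theorem 3** *Let $B$ and $F$ be arbitrary, and follow any optimal strategy. Then $P(\mathcal N)>0$ if and only if $B=0$ and $0$ is the smallest or the largest point of $\mathcal X$. If $\sigma$ is known, then $P(K=\infty,\ t_\infty<\infty)=0$ for all $B$ and $F$.*

The same exponent governs the problem near $B=0$. For $B>0$, let $\pi^B$ be the optimal strategy that selects the unknown arm exactly when $\Delta_B>0$. On $\{K<\infty\}$, put $\Theta_B=\theta(m_K,t_K,\sigma)$.

**Theorem 4** *Assume (C), follow $\pi^B$ and condition on $\beta<0$. As $B\downarrow0$, the probability that $K<\infty$ tends to one, $\Theta_B$ is bounded away from $0$ and $\infty$ in probability, and*
$$\frac{\Theta_B\,K}{\log(1/B)}\longrightarrow1\quad\text{in probability.}$$

Finally, following Liang, Wang and Yi, call any root $B^*(x,d)$ of the equation $\Delta_B(x,d)=0$ an index value. At $x=0$ the immediate expected reward vanishes, so the whole index is a learning component in the sense of Gittins and Wang (1992).

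**Corollary 1** *In case (ii) of Theorem 2, index values $B^*(0,d_k)$ exist for all large $k$, and every choice of them satisfies $B^*(0,d_k)=e^{-k\Theta+o(k)}$.*

*Proof* The function $\Delta_B(0,d_k)$ is continuous in $B$, and for $B<0$ it is at least $-B>0$. For $B\ge0$, apply Theorem 1 at $(m_\infty,t_\infty,\sigma)$, with $2\mu_k=k+2\mu_0$. □

## 4 Conclusion

An unknown variance changes the long-run behavior of the regression bandit. Under (C) with $B=0$, an inferior arm is never abandoned. It is selected at geometrically shrinking exposures, because a large residual would discredit the earlier unfavorable data. In an adaptive trial, the sample size on that arm would tend to infinity while the posterior intervals for its effect kept a positive width.

The effect does not require a prior link between $\beta$ and $\sigma$. Under the product reference prior $d\beta\,d\sigma/\sigma$, three initial observations give a normal-gamma posterior with $\mu=1$, to which our results apply.

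The almost sure statements are made under the prior, so they hold for Lebesgue almost every $(\beta,\sigma)$. We do not know whether there are exceptional values of $\sigma$. Non-conjugate priors and non-normal errors are also left open.

## Appendix: Proofs of results

We drop the subscript $B$ when it is fixed. Put $L=\lambda/(1-\rho)$ and
$$p(d)=P\{\Delta(X,d)>0\},\qquad \kappa(d)=\frac{E[\,|X|+L;\ \Delta(X,d)>0\,]}{1-\rho}.$$
The function $\kappa$ is bounded, and it tends to zero uniformly as $p$ does. We often use $|h|\le|x|/t$ and $h^2=1/t-1/(t+x^2)$. The first three lemmas hold for all $B$ and $F$.

**Lemma 1** *For $\tilde t\ge t$,*
$$|V(m,t,\mu,\nu)-V(\tilde m,\tilde t,\mu,\nu)|\le L|m-\tilde m|+Lst^{-3/2}(\tilde t-t),$$
$$|U(m,t,\sigma)-U(\tilde m,\tilde t,\tilde\sigma)|\le L|m-\tilde m|+L\sigma t^{-3/2}(\tilde t-t)+Lt^{-1/2}|\sigma-\tilde\sigma|.$$
*The same bounds hold for finite horizons.*

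*Proof* Regard a strategy as a function of the covariates and residuals. The joint distribution of covariates, residuals and selections is then free of $(m,t)$.

The posterior mean before time $n$ is $m+\sigma\sum h_jZ_j$, summed over the earlier selections, where $Z_j=e_j/\sigma$ and $\sum h_j^2\le1/t$. Replacing $t$ by $\tilde t$ multiplies each $h_j$ by a factor in $[t/\tilde t,1]$. By orthogonality of martingale increments given $\sigma$, the posterior mean changes in $L^1$ by at most
$$|m-\tilde m|+st^{-1/2}(1-t/\tilde t).$$
This change is independent of $X_n$. Multiplying by $\rho^{n-1}\lambda$ and summing gives the first bound. For $U$, argue in the same way, regarding the strategy as a function of the covariates and the $Z_j$. □

**Lemma 2** *Let $\mu>1$, $w(d)=s/(\mu\sqrt t)$ and $C=5L/(1-\rho)$. Then*
$$|V(d)-U(m,t,s)|\le Cw(d),\qquad P_0V(d)-V(d)\le3Cw(d).$$

*Proof* Jensen's inequality gives $\hat\sigma\le s\le\sqrt{\nu/(\mu-1)}$, so $s-\hat\sigma\le s/\mu$. Let $\Phi$ be the standard normal distribution function. For $u>0$, concavity of $\delta\mapsto\Phi(u\sqrt\delta)$ gives $P(|e|\le u)\le P(\hat\sigma|Z|\le u)$. We may therefore couple $e$ and $Z$ so that they have the same sign and $|e|\ge\hat\sigma|Z|$. Since $E|e|=sE|Z|$,
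$$E|e-sZ|\le2(s-\hat\sigma)E|Z|\le2s/\mu.$$

The updated value $s'$ has mean $s$ and satisfies
$$s'\ge\sqrt{\nu/(\mu+1/2)}\ge s\{1-3/(2\mu)\}.$$
Hence $E|s'-s|=2E(s-s')^+\le3s/\mu$. With $\tilde V(d)=U(m,t,s)$, Lemma 1 now gives
$$|P_x\tilde V(d)-Q_xU(m,t,s)|\le5Lw(d),\tag{5}$$
and likewise for finite horizons.

We have $P_xw\le w$ and $\rho(C+5L)\le C$. Induction on the horizon in the two optimality equations, followed by passage to the limit, proves the first assertion. The second follows from the first and (5), since $Q_0U=U$. □

The next lemma shows that a small amount of information on the slope has negligible marginal value when $\kappa$ is small. This is a version of the observation of Radner and Stiglitz (1984).

**Lemma 3** *We have $|P_xV(d)-P_0V(d)|\le Ls(|x|/t+x^2t^{-3/2})$. If $\mu>1$, then*
$$P_xV(d)-P_0V(d)\le\frac{|x|}{t}\Big\{\frac{\nu}{\mu-1}\,P_x\kappa^2(d)\Big\}^{1/2}+Lst^{-3/2}x^2.\tag{6}$$
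*The analogous bounds hold for $U$ and $Q_x$, with $\sigma$ and $\sigma^2$ in place of $s$ and $\nu/(\mu-1)$.*

*Proof* The first bound follows from (1) and Lemma 1.

Let $\tilde d$ differ from $d$ only in its mean $\tilde m$. At $\tilde d$, make the first selection according to the set $\{x:\Delta(x,d)>0\}$ and continue optimally. Lemma 1 gives
$$V(d)-V(\tilde d)\le(1-\rho)\kappa(d)|m-\tilde m|+\rho\{1-p(d)\}\{V(d)-V(\tilde d)\}.$$
Hence $V(d)-V(\tilde d)\le\kappa(d)|m-\tilde m|$. Apply this at $d'$, and then use Lemma 1 to change $t+x^2$ to $t$:
$$V(d')-V(m,t,\mu+\tfrac12,\nu+\tfrac12e^2)\le\kappa(d')|he|+Ls't^{-3/2}x^2.$$
Taking expectations and using the Cauchy–Schwarz inequality gives (6). The proof for $U$ is the same. □

We next study $g$. Comparisons of the kind used below are familiar for normal Gittins indices; see Yao (2006).

**Lemma 4** *Assume (C) and $B=0$.*

*(a) $0<g(t)\le L/t$, and $U(m,t,\sigma)>0$ if and only if $m+\sigma g(t)>0$.*

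*(b) For $\tilde t\ge t$, we have $0\le g(t)-g(\tilde t)\le g(t)(\tilde t-t)/t$.*

*(c) For every $x\in\mathcal X$,*
$$\rho P_xV(d)\le s\,g(t)\,x+L\,E\{(m+\sigma g(t))^+\mid d\}.$$

*Proof* (a) Select the unknown arm at time 1, again at time 2 if the first residual is positive, and never afterwards. From state $d$, this strategy has value
$$m\lambda(1+\rho/2)+\frac{\rho\lambda s}{\sqrt{2\pi}}\,E\frac{X}{\sqrt{t(t+X^2)}},\tag{7}$$
with $s=\sigma$ if the variance is known. Taking $m=0$ shows that $g>0$.

In the setting of (4), the posterior mean before time $n$ is at most $t^{-1}\sum_{j<n}\pi_jX_jZ_j^+$, where $Z_j$ is the residual at time $j$. Therefore
$$E\pi_n\beta X_n\le(\lambda/t)\sum_{j<n}E\pi_jX_j.$$
Discounting and summing gives $g(t)\le L/t$.

For a strategy expressed through standardized residuals, the value at $(m,t,\sigma)$ is $m$ times the denominator in (4) plus $\sigma$ times the numerator. This proves the equivalence. It also shows that $U$ is convex and nondecreasing in $m$, for finite horizons as well.

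(b) By scaling, $\sqrt t\,g(t)$ is the supremum (4) for $\beta\sim N(0,1)$ and noise variance $t$. It is nonincreasing in $t$, because the decision-maker can add noise to the observations. So $g$ is nonincreasing.

We claim that $U(m,t,\sigma)\le U(m,\tilde t,\tilde\sigma)$ whenever $t\le\tilde t$ and $\sigma/t\le\tilde\sigma/\tilde t$. These two conditions persist when $x^2$ is added to both $t$ and $\tilde t$, and they imply $\sigma h\le\tilde\sigma\tilde h$. The claim follows by induction on the horizon, using convexity in $m$. Taking $\sigma=t$ and $\tilde\sigma=\tilde t$, part (a) gives $tg(t)\le\tilde tg(\tilde t)$. This proves the upper bound.

(c) At $m^*=-\sigma g(t)$ we have $U=0$. By (3), $\rho Q_xU(m^*,t,\sigma)\le\sigma g(t)x$ for $F$-almost every $x$, and by continuity for every $x\in\mathcal X$. Monotonicity in $m$ and Lemma 1 give
$$\rho Q_xU(m,t,\sigma)\le\sigma g(t)x+L(m+\sigma g(t))^+.$$
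Revealing $\sigma$ cannot reduce the value, so $P_xV(d)\le E\{Q_xU(m,t,\sigma)\mid d\}$. □

*Proof (of Theorem 1)* It suffices to show that the conclusions hold eventually along any sequence of states with $\mu\to\infty$ and $(m,t,\hat\sigma)\to(\bar m,\bar t,\bar\sigma)$. Write $V=V_0$ and $\sigma_*=|\bar m|/g(\bar t)$. The functions $p$ and $\kappa$ refer to $B=0$.

*Step 1: reduction to pure noise.* Fix $\bar\sigma<\sigma_1<\sigma_2<\sigma_3<\sigma_*$. Choose $c>0$ and $0<r<\bar t/2$ so that $m+\sigma_3g(t)\le-2c$ within distance $2r$ of $(\bar m,\bar t)$. For $i=1,2$, let $D_i$ be the set of states with $(m,t)$ within distance $ir$ of $(\bar m,\bar t)$ and $\hat\sigma\le\sigma_i$.

The distribution of $\sigma/\hat\sigma$ given $d$ depends only on $\mu$, and this ratio tends to $1$ in $L^2$ as $\mu\to\infty$. Hence Lemma 4(c) gives numbers $\varepsilon_\mu\to0$ such that, for large $\mu$,
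$$mx+\rho P_xV(d)\le-2cx+\varepsilon_\mu\qquad(d\in D_2,\ x\in\mathcal X).\tag{8}$$
Thus $p(d)\le F(\varepsilon_\mu/(2c))$, and both $p$ and $\kappa$ tend to zero uniformly on $D_2$.

If $d\in D_1$ and $0\le x\le\varepsilon_\mu/c$, then $d'\in D_2$ with probability tending uniformly to one. So $P_x\kappa^2(d)\to0$ uniformly, and (6) gives $P_xV\le P_0V+cx$ for large $\mu$. Using $m\le-2c$ for these $x$, and (8) for larger $x$, we obtain
$$mx+\rho P_xV(d)\le P_0V(d)-cx\qquad(d\in D_1,\ x\in\mathcal X).\tag{9}$$
By (3), $(1-\rho)V\le pP_0V$ on $D_1$. For each $\gamma\in(0,1/2)$ and all sufficiently large $\mu$, it follows that
$$V(d)\le\gamma P_0V(d)\qquad(d\in D_1).\tag{10}$$

*Step 2: an upper bound for $P_0V$.* Take $d$ far along the sequence, and let $d^{(j)}=(m,t,\mu+j/2,\nu^{(j)})$ be the state after $j$ observations at $x=0$. It lies in $D_1$ if $\nu^{(j)}\le\sigma_1^2\mu$. Since $m<0$, we always have
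$$V(d^{(j)})\le LE(\beta^+\mid d^{(j)})\le Lt^{-1/2}E(\sigma\mid d^{(j)}).$$
The numbers $v_j=EV(d^{(j)})$ are therefore bounded, and by (10),
$$v_j\le\gamma v_{j+1}+Lt^{-1/2}E[\sigma;\ \nu^{(j)}>\sigma_1^2\mu].\tag{11}$$

Given $\sigma$, the variable $(\nu^{(j)}-\nu)/\sigma^2$ is standard gamma with shape $j/2$. With $z=1-4\gamma^2$, the exponential Markov inequality gives
$$P(\nu^{(j)}>\sigma_1^2\mu\mid\sigma)\le(2\gamma)^{-j}\exp\{-z(\sigma_1^2\mu-\nu)/\sigma^2\}.$$
Moreover, $E(\sigma e^{-u/\sigma^2}\mid d)=s\{\nu/(\nu+u)\}^{\mu-1/2}$ for $u\ge0$, and $\nu+z(\sigma_1^2\mu-\nu)\ge z\sigma_1^2\mu$. Iterating (11) yields
$$P_0V(d)=v_1\le\frac{Ls}{\gamma\sqrt t}\Big(\frac{\hat\sigma^2}{z\sigma_1^2}\Big)^{\mu-1/2}.$$
Since $\gamma$ can be arbitrarily small and $\sigma_1$ arbitrarily close to $\sigma_*$,
$$\limsup\,(2\mu)^{-1}\log P_0V(d)\le-\theta.$$

*Step 3: a lower bound for $P_0V$.* Fix $\sigma_4>\sigma_*$ and put $b=\{2(\sigma_4^2-\bar\sigma^2)\}^{1/2}$. The residual has density
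$$\frac{\Gamma(\mu+1/2)}{\Gamma(\mu)\sqrt{2\pi\nu}}\Big(1+\frac{e^2}{2\nu}\Big)^{-\mu-1/2}.$$
It therefore falls in $[b\sqrt\mu,\,b\sqrt\mu+1]$ with probability $(\bar\sigma/\sigma_4)^{2\mu+o(\mu)}$.

Uniformly on this event, $s'\to\sigma_4$. For an observation at $x=0$, Lemmas 1, 2 and 4(a) then give $V(d')\to U(\bar m,\bar t,\sigma_4)>0$. Letting $\sigma_4\downarrow\sigma_*$ and using Step 2, we conclude that
$$P_0V(d)=e^{-2\mu\{\theta+o(1)\}}.\tag{12}$$

*Step 4: the sign of $\Delta_B$.* For $B\ge0$ we have $V-B/(1-\rho)\le V_B\le V$ and $V_B\ge0$. By (9),
$$\Delta_B(x,d)\le P_0V(d)-cx-B\qquad(x\in\mathcal X).$$
By Lemma 3 and (10), there is a constant $C'$ such that, for $0\le x\le1$,
$$\Delta_B(x,d)\ge\Delta_0(x,d)-\frac{B}{1-\rho}\ge\frac\rho2P_0V(d)-C'(x+B).$$
These two bounds and (12) prove the theorem. □

We now turn to the paths of an optimal strategy. The constants implicit in the next lemma may depend on the path.

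**Lemma 5** *For any $B$ and $F$ and any optimal strategy, almost surely on $\mathcal N$ we have $p(d_k)\to0$ and*
$$0\le m_kx_{k+1}-B+o(|x_{k+1}|)+O(1/k).\tag{13}$$
*If (C) holds and $B=0$, then also $m_\infty+\sigma g(t_\infty)\le0$. When $\sigma$ is known, the same statements hold without the term $O(1/k)$.*

*Proof* Fix $\varepsilon>0$. Given the history before time $n$, the event $\{\pi_n=1,\ |X_n|>\varepsilon\}$ has probability at least $p(d_{K_{n-1}})-P(|X|\le\varepsilon)$. On $\mathcal N$ only finitely many of these events occur. By the conditional Borel–Cantelli lemma, their conditional probabilities tend to zero there. As $\varepsilon$ is arbitrary, $p(d_k)\to0$, and so $\kappa(d_k)\to0$.

Let $\mathcal G_n$ be generated by the history before time $n$ together with $(X_n,\pi_n)$, and put $W_n=\kappa^2(d_{K_n})$. Martingale convergence, applied to $\sup_{j\ge i}W_j$ for each $i$, gives
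$$\limsup E(W_n\mid\mathcal G_n)\le\limsup W_n.$$
Along the selection times, this says that $P_{x_{k+1}}\kappa^2(d_k)\to0$ on $\mathcal N$.

Since $x_{k+1}\to0$, (6) bounds $P_{x_{k+1}}V(d_k)-P_0V(d_k)$ above by $o(|x_{k+1}|)$. Lemma 2 gives $P_0V(d_k)-V(d_k)=O(1/k)$, and this difference is zero when $\sigma$ is known. Optimality requires $\Delta(x_{k+1},d_k)\ge0$, which proves (13).

Finally, assume (C) and $B=0$. Then
$$\Delta(x,d_k)\le|m_k|x+L(|m_k|+s_kt_k^{-1/2}).$$
Together with (3) and $p(d_k)\to0$, this gives $V(d_k)\to0$. Lemmas 1 and 2 yield $U(m_\infty,t_\infty,\sigma)=0$; for known variance, Lemma 1 suffices. Now apply Lemma 4(a). □

*Proof (of Theorem 2)*

*Step 1: $K=\infty$.* By (7), $V$ is positive when $s$ is large and $(m,t)$ is fixed. The updated value $s'$ is unbounded, so $P_0V(d)>0$ for every $d$.

If $p(d)=0$, then $V(d)=0$ by (3), and so $\Delta(0,d)>0$. But $\Delta(\cdot,d)$ is continuous at $0$ by Lemma 3, and $0\in\mathcal X$, which contradicts $p(d)=0$. Thus $p(d)>0$ for every $d$. The state does not change while the known arm is selected, so $K=\infty$ almost surely.

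*Step 2: the two cases.* We use the telescoping argument of Rosenberg, Solan and Vieille (2010). Optimality and $P_xV\ge V$ give
$$(-m_kx_{k+1})^+\le P_{x_{k+1}}V(d_k)-V(d_k).$$
Hence
$$E\sum_k(-m_kx_{k+1})^+\le\sup_kEV(d_k)\le LE|\beta|<\infty.$$
So $m_\infty<0$ implies $\sum x_k<\infty$, and therefore $t_\infty<\infty$.

If $t_\infty=\infty$, then $m_\infty=\beta\ne0$, and so $\beta>0$. In that case $\Delta(x,d_k)\ge m_kx>0$ for all $x>0$ and all large $k$, which gives (i).

It follows that $\{\beta<0\}\subset\mathcal N$ up to a null set, so $P(\mathcal N)>0$. On $\mathcal N$ the limiting posterior of $\beta$ is a nondegenerate normal distribution. Thus $P(\mathcal N,\ \beta>0)>0$.

*Step 3: the limit is not on the boundary.* On $\mathcal N$, Lemma 5 gives $m_\infty\le-\sigma g(t_\infty)<0$, and then (13) gives $x_k=O(1/k)$. It therefore suffices to prove, for each positive integer $A$, that the event
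$$E_A=\{m_\infty+\sigma g(t_\infty)=0,\ x_j\le A/j\text{ for all }j\ge1\}$$
is null.

Let $\mathcal H_k$ be the history through the $k$th selection of the unknown arm. Put $Z_j=e_j/\sigma$ and
$$R_k=\sum_{j>k}h_jZ_j\,1\{x_j\le A/j\}.$$
Then $E(R_k^2\mid\mathcal H_k,\sigma)\le A^2/(t_0^2k)$. On $E_A$,
$$m_k/\sigma+g(t_k)=-R_k+g(t_k)-g(t_\infty),$$
and Lemma 4(b) gives $0\le g(t_k)-g(t_\infty)\le g(t_0)A^2/(t_0k)$.

By Chebyshev's inequality, there is a constant $A'$ such that $P(E_A\mid\mathcal H_k,\sigma)\le1/2$ whenever $|m_k/\sigma+g(t_k)|>A'/\sqrt k$. Consequently
$$P(E_A^c\mid\mathcal H_k)\ge\tfrac12P\big(|m_k/\sigma+g(t_k)|>A'/\sqrt k\bigm|\mathcal H_k\big).\tag{14}$$

Given $\mathcal H_k$, the distribution of $\sqrt k(\hat\sigma_k/\sigma-1)$ is nonrandom and tends to $N(0,1/2)$. The inequality $|m_k/\sigma+g(t_k)|\le A'/\sqrt k$ confines this variable to an $\mathcal H_k$-measurable interval of length $2A'\hat\sigma_k/|m_k|$. On $E_A$ these lengths converge to a finite limit, so the right side of (14) has a positive lower limit there.

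However, $E_A$ is determined by the entire history, because $\sigma=\lim\hat\sigma_k$. By Lévy's zero-one law, the left side of (14) tends to zero almost surely on $E_A$. Hence $P(E_A)=0$.

*Step 4: the rates.* On $\mathcal N$ we may now apply Theorem 1 at $(m_\infty,t_\infty,\sigma)$. This gives the bound on $x_k$. Under the condition on $F$, it also shows that
$$p_k=p(d_k)\quad\text{and}\quad\bar p_k=\int1\{\Delta(x,d_k)\ge0\}\,dF(x)$$
are both $e^{-ak\Theta+o(k)}$.

Let $T_k$ be the time between the $k$th and $(k+1)$th selections of the unknown arm. During this wait, the conditional probability of a selection in each period lies in $[p_k,\bar p_k]$. Markov's inequality and a union bound give
$$P(T_k>k^2/p_k\mid\mathcal H_k)\le k^{-2},\qquad P\{T_k<1/(k^2\bar p_k)\mid\mathcal H_k\}\le k^{-2}.$$
By the Borel–Cantelli lemma, $T_k=e^{ak\Theta+o(k)}$ almost surely on $\mathcal N$. The time of the $k$th selection is therefore $e^{ak\Theta+o(k)}$, and inversion gives $K_n/\log n\to1/(a\Theta)$. □

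*Proof (of Theorem 3)* Sufficiency follows from Theorem 2, after replacing $(X,\beta)$ by $(-X,-\beta)$ if necessary.

Conversely, suppose that $P(\mathcal N)>0$, with $\sigma$ either known or unknown. On $\mathcal N$ we have $x_k\to0$, so $0\in\mathcal X$, and (13) gives $B\le0$. Also
$$p(d_k)\ge\int1\{m_kx>B\}\,dF(x).$$
If $B<0$, the right side is bounded away from zero, because $m_k$ is bounded and $0\in\mathcal X$. If $B=0$ and $X$ takes both signs, it is at least $\min\{P(X>0),P(X<0)\}$, because $m_k\ne0$ almost surely for $k\ge1$. Both possibilities contradict $p(d_k)\to0$. So $B=0$ and, after a reflection if necessary, (C) holds.

If $\sigma$ is known, Lemma 5 now gives $m_\infty<0$ and $0\le\{m_\infty+o(1)\}x_{k+1}$ on $\mathcal N$. This is impossible, since $x_{k+1}>0$. □

*Proof (of Theorem 4)* It suffices to show that every sequence $B_i\downarrow0$ has a subsequence along which the assertions hold. Let $\omega$ consist of $\beta$, $\sigma$ and all the covariates and errors.

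*Step 1: a limiting strategy.* For a word $\alpha\in\{0,1\}^n$, let $q^i_\alpha(\omega)$ be the indicator that $\pi^{B_i}$ begins with $\alpha$. It is a function of $X_1,\ldots,X_n$ and of the responses that would be seen by following the first $n-1$ letters of $\alpha$.

Pass to a subsequence along which $q^i_\alpha\to q_\alpha$ weakly in $L^2$ for every word $\alpha$. The limits retain this measurability, lie in $[0,1]$, and satisfy $q_{\alpha0}+q_{\alpha1}=q_\alpha$. Let $\pi^0$ be the randomized strategy that selects the unknown arm after $\alpha$ with probability $q_{\alpha1}/q_\alpha$, where $0/0=0$. Given $\omega$, it begins with $\alpha$ with probability $q_\alpha$.

Hence, for each $n$, expectations of integrable functions of $\omega$ and the first $n$ selections converge to their values under $\pi^0$. By dominated convergence, the value of $\pi^0$ for $B=0$ is $\lim V_{B_i}(d_0)=V_0(d_0)$. So $\pi^0$ is optimal for $B=0$, and Theorem 2 applies to it.

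*Step 2: switching from $\pi^0$ to $\pi^B$.* Almost every path of $\pi^0$ with $\beta<0$ satisfies case (ii), as well as $j^{-1}\sum_{l\le j}\epsilon_l^2\to\sigma^2$ and $\liminf X_n=0$. Fix such a path and $0<\eta<\Theta/2$. Take $O$ from Theorem 1 at $(m_\infty,t_\infty,\sigma)$, small enough that $|\theta(m,t,\sigma)-\Theta|\le\eta$ whenever $(m,t,\hat\sigma)\in O$.

Follow this path through time $n$, put $k=K_n$, and continue with $\pi^B$. We claim that if $n$ is large, then for every $B>0$ the triple $(m_j,t_j,\hat\sigma_j)$ stays in $O$.

Suppose that it lies in $O$ for the indices $k,\ldots,j-1$. Theorem 1 gives $x_l\le e^{-(l-1)\Theta/2}$ for $k<l\le j$. Now
$$t_j-t_k=\sum_{k<l\le j}x_l^2,\qquad t_jm_j-t_km_k=\sum_{k<l\le j}x_l(\beta x_l+\epsilon_l),$$
and $\epsilon_l=O(\sqrt l)$. So $(m_j,t_j)$ is arbitrarily close to $(m_\infty,t_\infty)$ when $k$ is large, uniformly in $j$ and $B$. The identity
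$$2\nu_j=2\nu_0+t_0(\beta-m_0)^2-t_j(\beta-m_j)^2+\sum_{l\le j}\epsilon_l^2$$
then shows that $\hat\sigma_j$ is uniformly close to $\sigma$. The claim follows by induction.

By Theorem 1, the unknown arm is never selected again once $B\ge e^{-2\mu_j(\Theta-\eta)}$. While $B<e^{-2\mu_j(\Theta+\eta)}$, all sufficiently small covariates are accepted, so another selection occurs. Thus $K<\infty$ and, as $B\downarrow0$,
$$\frac{1+o(1)}{\Theta+\eta}\le\frac K{\log(1/B)}\le\frac{1+o(1)}{\Theta-\eta},\qquad|\Theta_B-\Theta|\le\eta.$$

*Step 3: passage to the limit.* Fix $\xi>0$. Let $G(n,r)$ be the set of pairs $(\omega,\alpha)$, $\alpha\in\{0,1\}^n$, such that for every $i\ge r$, following $\alpha$ and then $\pi^{B_i}$ gives
$$K<\infty,\qquad\frac1r\le\Theta_{B_i}\le r,\qquad\Big|\frac{\Theta_{B_i}K}{\log(1/B_i)}-1\Big|\le\xi.\tag{15}$$
These sets are measurable and increase with $r$. By Step 2 with $\eta$ small, almost every path of $\pi^0$ with $\beta<0$ belongs to $\bigcup_rG(n,r)$ for all large $n$.

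We can therefore fix $n$ and $r$ so that, under $\pi^0$, the set $G(n,r)$ has probability greater than $1-\xi$ given $\beta<0$. By Step 1, the same is true under $\pi^{B_i}$ for all large $i$. Thus (15) holds under $\pi^{B_i}$ with conditional probability greater than $1-\xi$ for all large $i$. □
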